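\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}

\title{When Minimum and Maximum Entropy Models Must Agree:\\ A Sharp Threshold for Binary Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A maximum entropy model may fit data simply because the measured correlations leave no alternative. We find the entropy below which this is always the case. For $N$ binary units with correlations known exactly up to order $\kappa N$, where $0<\kappa<1$ is fixed, the critical entropy per unit is
\[
\phi(\kappa)=h\Big(\frac{1-\sqrt{1-\kappa^2}}{2}\Big),
\]
with $h$ the binary entropy. Suppose that all but a vanishing part of the probability lies on $2^{sN}$ states. If $s<\phi(\kappa)$, every consistent model converges to the true distribution in total variation, whatever the dependence among the units. If $s>\phi(\kappa)$, there are such systems whose minimum and maximum entropies differ by a constant times $N$. For all orders $\sqrt N\ll k<N$ we also determine, up to $o(1)$, the largest possible distance between a distribution with a given bound on its entropy and a model that shares its correlations. For weakly correlated units with mean activities bounded away from $0$ and $1$, the worst-case critical order is asymptotically twice the sum of their standard deviations. The main tool is an asymptotically sharp entropy inequality for signed measures whose low-order moments vanish.
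\end{abstract}

\section{Introduction}

Maximum entropy models fitted to low-order statistics describe the joint activity of many neural populations well \cite{Schneidman06}, and adding correlations one order at a time gives a hierarchy of models that ends at the true distribution \cite{Schneidman03}. How much a good fit tells us depends on which other distributions the same statistics allow. If all of them are nearly identical, any fitting principle would have succeeded.

Albanna, Hillar, Sohl-Dickstein and DeWeese \cite{Albanna} made this concern quantitative. They introduced a second hierarchy, of \emph{minimum} entropy models, and proposed the gap between the two as a measure of the freedom left by the data. At second order they showed that the minimum entropy is at most logarithmic in the number of units $N$, while the maximum is often linear. At order $N$ the two hierarchies coincide. This leaves open where they come together, and which property of a system forces them to.

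Several earlier results bear on this question. For the statistics of independent variables, lower bounds on the minimum entropy were given by Gavinsky and Pudl\'ak \cite{GP}, and Bhangale and Potukuchi \cite{BP} showed that for exactly independent fair bits the gap at order $N/2$ is at most $\log_2(N+1)$. General pairs of distributions with equal low-order marginals are studied under the name of bounded indistinguishability, which is dual to uniform polynomial approximation \cite{BIVW}; see \cite{IVX} for approximation at degrees proportional to $N$. The closest result for arbitrary systems comes from quantum computing. Kothari \cite{Kothari} showed that a string from a known set of size $2^S>N$ can be identified with $O\big(\sqrt{NS/(1+\log(N/S))}\big)$ quantum queries. The output probabilities of such an algorithm are polynomials of at most twice this degree \cite{Beals}, so correlations of that order approximately determine a distribution concentrated on the set. When the entropy is extensive, however, this bound is $O(N)$, and the whole question lies in the constant.

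Here we find the exact threshold. The bound that forces the models to agree assumes no independence, symmetry or model class. We then construct systems, arbitrarily close to the threshold on its other side, for which the correlations do not even determine the entropy per unit.

\subsection{Problem Setup}

Unit $i$ has state $s_i\in\{0,1\}$, and we write $x_i=1-2s_i$, so that a state of the system is $x\in\{-1,1\}^N$. Two distributions satisfy $p\sim_k q$ if they have the same correlations up to order $k$, that is, if every polynomial of degree at most $k$ has the same mean under both. Following \cite{Albanna}, we call the set of all $q\sim_k p$ the \emph{solution space}, and we write $S_k$ and $\tilde S_k$ for the largest and smallest entropies in it. The entropy $S(p)$ is measured in bits. The total variation distance is $d(p,q)=\frac12\sum_x|p(x)-q(x)|$, and Fano's inequality gives
\begin{equation}\label{eq:fano}
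|S(p)-S(q)|\le N\,d(p,q)+1 .
\end{equation}

We call a nonzero real function $\Delta$ \emph{invisible to order $k$} if $\sum_x\Delta(x)g(x)=0$ for every polynomial $g$ of degree at most $k$. This requires $k<N$. The difference of two distinct members of a solution space is invisible. To each such $\Delta$ we attach the probability distribution
\[
\rho_\Delta(x)=\frac{|\Delta(x)|}{\sum_y|\Delta(y)|}.
\]

We use the Fourier expansion $f=\sum_T\hat f(T)\prod_{i\in T}x_i$, and $\chi$ denotes the product of all the variables under consideration. Finally, with $h$ the binary entropy, let
\begin{equation}\label{eq:phi}
\phi(\kappa)=h\Big(\frac{1-\sqrt{1-\kappa^2}}{2}\Big),\qquad 0\le\kappa\le1 .
\end{equation}
A single unit whose state $s_i$ has standard deviation $\sigma$ has entropy $\phi(2\sigma)$. The function $\phi$ is increasing and convex (Appendix~\ref{app:phi}). The letter $C$ denotes universal constants, which may differ from one occurrence to the next.

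\section{Results}

Our main result locates the threshold in terms of the number of states that a system uses.

\begin{theorem}[Critical entropy]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] Let $0\le j\le N$, and suppose $p$ gives probability at least $1-\eta$ to a set of at most $2^{N\phi(j/N)}$ states. If $k\ge j+C\sqrt N$, then
\[
d(p,q)\le2\eta\quad\text{for all }q\sim_kp,\qquad\text{and}\qquad S_k-\tilde S_k\le4\eta N+2 .
\]
\item[(b)] Fix $0<\kappa<1$ and $s>\phi(\kappa)$. There are $c>0$ and, for all large $N$, distributions that give probability $1-o(1)$ to a set of at most $2^{sN}$ states and have $S_k-\tilde S_k\ge cN$ for all $k\le\kappa N$.
\end{enumerate}
\end{theorem}

If only the Shannon entropy is known, the worst-case distance from the truth to a consistent model grows linearly with the entropy and saturates at the same critical value.

\begin{theorem}[Size of the solution space]\label{thm:width}
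If $1\le k<N$ and $p\sim_kq$, then
\begin{equation}\label{eq:width}
S(p)\ \ge\ d(p,q)\,\Big(1-C(N/k^2)^{1/3}\Big)\,N\phi(k/N).
\end{equation}
If $k<N$ and $k/\sqrt N\to\infty$, then uniformly in $H\ge0$,
\begin{equation}\label{eq:law}
\max\{d(p,q):\ p\sim_kq,\ S(p)\le H\}=\min\Big\{1,\ \frac{H}{N\phi(k/N)}\Big\}+o(1).
\end{equation}
\end{theorem}

Taking $p$ to be a minimum entropy model turns Equation~\eqref{eq:width} into a lower bound on $\tilde S_k$ in terms of its distance from the maximum entropy model.

For weakly correlated units the threshold can be read off from the mean activities $\mu_i$.

\begin{theorem}[Critical order]\label{thm:rates}
Fix $0<\mu_0\le1/2$, let $\mu_1,\dots,\mu_N\in[\mu_0,1-\mu_0]$, and put
\[
k_*=2\sum_{i=1}^N\sqrt{\mu_i(1-\mu_i)} .
\]
\begin{enumerate}
\item[(a)] Let $p$ have these means, and let $V=\sum_{i,j}|\mathrm{Cov}(s_i,s_j)|$. If $k\ge2$, $k>k_*$ and $q\sim_kp$, then
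\[
d(p,q)\le C_{\mu_0}\frac{V}{(k-k_*)^2},
\]
where $C_{\mu_0}$ depends only on $\mu_0$.
\item[(b)] For each $\varepsilon>0$ there is $c=c(\varepsilon,\mu_0)>0$ with the following property for all $N\ge N_0(\varepsilon,\mu_0)$. Some pairwise independent distribution with these means, within distance $2^{-cN}$ of the fully independent one, has $S_k-\tilde S_k\ge cN$ for all $k\le k_*-\varepsilon N$.
\end{enumerate}
\end{theorem}

Thus at orders $k\ge k_*+\varepsilon N$ the gap is $o(N)$ whenever $V=o(N^2)$, and it is bounded whenever $V=O(N)$. At orders $k\le k_*-\varepsilon N$ it can be extensive. For a mean activity of $0.1$, the critical order is $0.6N$.

The first two theorems rest on the following uncertainty principle.

\begin{theorem}[Invisible functions are spread out]\label{thm:up}
Let $\Delta$ be invisible to order $k$. Then
\begin{equation}\label{eq:up}
S(\rho_\Delta)\ \ge\ N\phi\Big(\frac{k+1}{N}\Big).
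\end{equation}
Moreover, if $0\le j<k$ and $\A$ is a set of at most $2^{N\phi(j/N)}$ states, then
\begin{equation}\label{eq:sieve}
\rho_\Delta(\A)\le\frac{CN}{(k-j)^2}.
\end{equation}
\end{theorem}

When $\chi\Delta$ is the square of a polynomial of degree at most $(N-k-1)/2$, Equation~\eqref{eq:up} follows from Samorodnitsky's logarithmic Sobolev inequality \cite{Sam}; related $L^2$ uncertainty principles appear in \cite{PS}. A difference of two distributions need not have this form, and Theorem~\ref{thm:up} says that the same bound holds for all of them.

\subsection{A Simple Example}\label{sec:example}

The form of $\phi$ can be seen in an independent population. Let $\pi$ be a product distribution on $\ell$ units with means $\mu_i\in(0,1)$ and standard deviations $\sigma_i=\sqrt{\mu_i(1-\mu_i)}$. The square root of its density with respect to the uniform distribution is
\begin{equation}\label{eq:Psi}
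\Psi=\sqrt{2^\ell\pi}=\prod_{i=1}^{\ell}(\alpha_i+\beta_ix_i),\qquad
\alpha_i=\frac{\sqrt{1-\mu_i}+\sqrt{\mu_i}}{\sqrt2},\quad
\beta_i=\frac{\sqrt{1-\mu_i}-\sqrt{\mu_i}}{\sqrt2}.
\end{equation}
Here $\alpha_i^2+\beta_i^2=1$ and $\beta_i^2=\frac12-\sigma_i$. The numbers $\hat\Psi(T)^2$ are therefore the law of a random set $T$ that contains each $i$ independently, and
\begin{equation}\label{eq:spec}
\E|T|=\frac\ell2-\sum_i\sigma_i,\qquad \mathrm{Var}\,|T|\le\frac\ell4 .
\end{equation}
So $\pi$, which is proportional to $\Psi^2$, is close to a polynomial of degree about $\ell-2\sum\sigma_i$. Multiplication by $\chi$ replaces each Fourier set by its complement. Hence $\chi\pi$ is close to a function that is invisible to order about $2\sum\sigma_i$. For equal means this order is $2\sigma\ell$, while the entropy is $\ell\phi(2\sigma)$. Appendix~\ref{app:low} makes this precise and shows that Equation~\eqref{eq:up} is sharp to a factor $1+o(1)$ whenever $k/\sqrt N\to\infty$.

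This example hides only one bit, the parity of the number of active units. Theorem~\ref{thm:rates}(b) requires hiding a linear number of bits up to almost the same order.

\subsection{Lower Bound on the Entropy of an Invisible Function}\label{sec:weights}

Read the units in order, so that each state is a path in a binary tree. A \emph{weighting} gives every edge a positive weight, with the two edges below any vertex receiving reciprocal weights. Let $w_i(x)$ be the weight of the $i$th edge of $x$, and define the cost of $x$ by $L(x)=\sum_iw_i(x)$. Weighted trees of this kind are used in the design of quantum query algorithms \cite{BT}.

\begin{lemma}\label{lem:weights}
Let $\Delta$ be invisible to order $k$, and let $\rho=\rho_\Delta$. For every weighting and every $0\le t<k$,
\begin{align}
\E_\rho L&\ge k+1,\label{eq:mean}\\
\rho\{L<t\}&\le\frac{C}{(k-t)^2}\sum_{i=1}^N\E_\rho(1+w_i^2).\label{eq:tail}
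\end{align}
\end{lemma}

The proof, in Appendix~\ref{app:weights}, places $\Delta$ in an analytic family $\Delta_z$ that vanishes to order $k+1$ at $z=0$ and whose $\ell^1$ norm on the unit circle is at most that of $\Delta$.

We apply the lemma with weights adapted to $\rho$ itself. For $x$ in the support of $\rho$, set
\begin{equation}\label{eq:adapted}
r_i=\rho(x_i\mid x_1,\dots,x_{i-1}),\qquad w_i=\sqrt{\frac{1-r_i}{r_i}},\qquad \kappa_i=2\sqrt{r_i(1-r_i)} .
\end{equation}
The weight is zero when $r_i=1$, but Lemma~\ref{lem:weights} still applies. Indeed, we may give such an edge weight $\tau$, give its impossible sibling weight $1/\tau$, use weight $1$ below vertices of probability zero, and let $\tau\to0$. Both conclusions pass to the limit, because they involve only the support of $\rho$.

The quantity $\kappa_i$ depends only on $x_1,\dots,x_{i-1}$. Conditionally on these variables, $w_i$ has mean $\kappa_i$ and second moment at most $1$, and $x_i$ has entropy $\phi(\kappa_i)$. The chain rule, Jensen's inequality and Equation~\eqref{eq:mean} give
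\[
S(\rho)=\sum_i\E_\rho\phi(\kappa_i)\ \ge\ N\phi\Big(\frac{\E_\rho L}{N}\Big)\ \ge\ N\phi\Big(\frac{k+1}N\Big),
\]
which is Equation~\eqref{eq:up}. Appendix~\ref{app:sieve} derives Equation~\eqref{eq:sieve} from Equation~\eqref{eq:tail} with the same weights.

\subsection{Bounds on the Solution Space}

We pass from Theorem~\ref{thm:up} to stable recovery in the manner of Donoho and Logan \cite{DL}. Let $p\sim_kq$ with $d=d(p,q)>0$, and put $\Delta=p-q$. The positive part $\Delta_+$ has total mass $d$ and satisfies both $\Delta_+\le p$ and $\Delta_+\le2d\rho_\Delta$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $\A$ be the given set. If the constant in the theorem is large enough, Equation~\eqref{eq:sieve} gives $\rho_\Delta(\A)\le1/4$. Summing $\Delta_+$ outside and inside $\A$ gives $d\le\eta+d/2$. The bound on the gap follows from Equation~\eqref{eq:fano}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
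Put $\zeta=(N/k^2)^{1/3}$. We may assume that $\zeta$ is smaller than a suitable universal constant, since otherwise Equation~\eqref{eq:width} is trivial for large $C$. Let $j=(1-\zeta)k$ and $p_+=\Delta_+/d$. Since $p\ge d\,p_+$, concavity gives $S(p)\ge d\,S(p_+)$. At most $2^{N\phi(j/N)}$ states have $p_+(x)\ge2^{-N\phi(j/N)}$. By Equation~\eqref{eq:sieve}, their total $p_+$-probability is at most $2CN/(\zeta k)^2=2C\zeta$. Therefore
\[
S(p_+)\ge(1-2C\zeta)N\phi(j/N)\ge(1-2C\zeta)(1-\zeta)^2N\phi(k/N),
\]
where the last step uses Equation~\eqref{eq:phiprops}. This proves Equation~\eqref{eq:width} and the upper bound in Equation~\eqref{eq:law}. The matching examples are in Appendix~\ref{app:low}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}(a)]
Use the weighting $w_i=|s_i-\mu_i|/\sqrt{\mu_i(1-\mu_i)}$. Each weight is an affine function of $s_i$ and is at most $\mu_0^{-1/2}$. Under both $p$ and $q$, the cost $L$ thus has mean $k_*$ and variance at most $V/\mu_0$. Put $t=(k+k_*)/2$. Chebyshev's inequality and Equation~\eqref{eq:tail} give
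\[
2d\le p\{L\ge t\}+q\{L\ge t\}+2\rho_\Delta\{L<t\}\le\frac{C(V+N)}{\mu_0(k-k_*)^2}.
\]
The claim follows because $V\ge N\mu_0/2$.
\end{proof}

\subsection{Solutions with an Extensive Entropy Gap}

Theorem~\ref{thm:rates}(b) is proved in Appendices~\ref{app:signs} and \ref{app:gap}. We first construct any fixed number of sign-valued functions of fair bits whose nonempty products are all nearly invisible to almost full order. We then replace each fair bit by the parity of a block of biased units, as in Section~\ref{sec:example}. An error-correcting code combines many copies into a linear number of constraints on the state. Imposing these constraints lowers the entropy by a linear amount, and an exponentially small correction makes the correlations match exactly.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Choose $\mu<1/2$ with $\phi(\kappa)<h(\mu)<s$, so that $2\sqrt{\mu(1-\mu)}>\kappa$. Apply Theorem~\ref{thm:rates}(b) with all means equal to $\mu$. The resulting distribution is within $o(1)$ of the independent one, which has probability $1-o(1)$ on a set of $2^{(h(\mu)+o(1))N}$ states.
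\end{proof}

The dependence on $V$ in Theorem~\ref{thm:rates}(a) cannot be dropped. Consider the uniform constraints $\E s_i=\mu$ and $\E s_is_j=\nu$ studied in \cite{Albanna}, with fixed $\mu^2<\nu<\mu$. For small $\lambda>0$, the values $\mu'=(\mu-\lambda/2)/(1-\lambda)$ and $\nu'=(\nu-\lambda/4)/(1-\lambda)$ satisfy the same inequalities. They are therefore realized for every $N$ by some distribution $p'$ \cite[Appendix C]{Albanna}. Mix $p'$, with weight $1-\lambda$, into each of the two extreme models given by Theorem~\ref{thm:rates}(b) for means $1/2$. The mixtures satisfy the constraints $(\mu,\nu)$, agree to order $(1-\varepsilon)N$, and differ in entropy by at least $\lambda cN-1$.

\section{Discussion}

The curve $s=\phi(\kappa)$ separates two regimes. Below it, the measured correlations force every consistent model to be accurate, so the success of a maximum entropy model gives no support to the principle used to select it. Above it, they need not determine even the entropy per unit.

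The transition concerns stable determination. A distribution supported exactly on $M$ states is already determined by its correlations up to order about $\log_2M$, but that conclusion can be lost if a small probability lies elsewhere. The same fragility affects independent fair bits. Their exact statistics up to order $N/2$ force nearly full entropy \cite{BP}. By Theorem~\ref{thm:rates}(b), an exponentially small change of the distribution permits an extensive deficit at order $0.99N$.

The sharpness statements are worst-case statements, and a particular system may be determined at a much lower order. We have also not found the size of the gap beyond the threshold: our constant $c$ is positive but very small. Determining the largest gap per unit as a function of $s$ and $\kappa$ remains open.

\appendix

\section{Properties of the Critical Entropy}\label{app:phi}

Write $\kappa=1/\cosh t$ with $t>0$. The argument of $h$ in Equation~\eqref{eq:phi} is then $(1-\tanh t)/2$, and differentiation gives
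\[
(\ln2)\,\phi'(\kappa)=\frac{t}{\sinh t},\qquad(\ln2)\,\frac{\phi'(\kappa)}{\kappa}=\frac{t}{\tanh t}.
\]
The first expression is positive and decreases with $t$, so $\phi$ is increasing and convex. The second is at least $1$ and increases with $t$, so $\phi'(\lambda\kappa)\ge\lambda\phi'(\kappa)$ for $0<\lambda\le1$. Since $\phi(0)=0$, it follows that
\begin{equation}\label{eq:phiprops}
\phi'(\kappa)\ge\frac{\kappa}{\ln2},\qquad\phi(\lambda\kappa)\ge\lambda^2\phi(\kappa)\quad(0\le\lambda\le1).
\end{equation}
In particular $\phi(\kappa)\ge\kappa^2$.

\section{Proof of the Bounds on the Cost}\label{app:weights}

We prove Lemma~\ref{lem:weights}. The construction was suggested by quantum oracle interrogation \cite{vanDam}, but it uses only elementary complex analysis. Normalize $\Delta$ so that $|\Delta|=\rho$.

For a vertex $y_{<i}=(y_1,\dots,y_{i-1})$, let $w_+$ be the weight of the edge labeled $+1$ below it, and put $a(y_{<i})=(1-w_+)/(1+w_+)\in(-1,1)$. Then $w_i(x)=(1-ax_i)/(1+ax_i)$ with $a=a(x_{<i})$. Define
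\[
B_a(z)=\frac{a+z}{1+az},\qquad
K_z(x,y)=\prod_{i=1}^N\Big(\frac{1+y_iB_{a(y_{<i})}(x_iz)}{2}\Big)^2,\qquad
\Delta_z(y)=\sum_x\Delta(x)K_z(x,y).
\]
These functions are analytic in a disc of radius greater than $1$. They have three properties.

First, for fixed $y$, the kernel is a power series in $x_1z,\dots,x_Nz$. Its coefficient of $z^l$ therefore has degree at most $l$ in $x$. Invisibility gives an expansion
\begin{equation}\label{eq:vanish}
\Delta_z(y)=\sum_{l\ge k+1}D_l(y)z^l ,
\end{equation}
which converges absolutely on the unit circle.

Second, $|B_a(z)|=1$ when $|z|=1$, and $|(1+B)/2|^2+|(1-B)/2|^2=1$ when $|B|=1$. Summing over $y_N$, then over $y_{N-1}$, and so on, we obtain
\begin{equation}\label{eq:unit}
\sum_y|K_z(x,y)|=1\qquad(|z|=1).
\end{equation}

Third, $B_a(x_i)=x_i$. If $y\ne x$, the function $K_z(x,y)$ thus vanishes at least to second order at $z=1$. On the diagonal,
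\begin{equation}\label{eq:diag}
K_z(x,x)=\prod_i\Big(\frac{1+b_i(z)}2\Big)^2,\qquad\frac{1-b_i(z)}{1+b_i(z)}=w_i(x)\,\frac{1-z}{1+z},
\end{equation}
where $b_i(z)=x_iB_{a(x_{<i})}(x_iz)$. In particular $b_i(1)=1$ and $b_i'(1)=w_i(x)$.

\paragraph{The mean cost.}
Apply the maximum principle to the $\ell^1$-valued analytic function $z^{-k-1}\Delta_z$. Equations~\eqref{eq:vanish} and \eqref{eq:unit} give $\sum_y|\Delta_z(y)|\le z^{k+1}$ for real $0<z<1$. As $z$ increases to $1$, the third property gives
\[
\sum_y|\Delta_z(y)|=1-(1-z)\,\E_\rho L+O\big((1-z)^2\big).
\]
Comparing the terms of first order proves Equation~\eqref{eq:mean}.

\paragraph{The lower tail.}
We claim that for all real $\theta$, with $w=w_i(x)$,
\begin{equation}\label{eq:onefactor}
\Big|\Big(\frac{1+b_i(e^{\mathrm i\theta})}2\Big)^2-e^{\mathrm iw\theta}\Big|\le2(1+w^2)\theta^2 .
\end{equation}
The left side is at most $2$, so assume $|\theta|\le1$. By Equation~\eqref{eq:diag}, $b_i(e^{\mathrm i\theta})=e^{\mathrm i\omega}$ with $\omega=2\arctan(w\tan(\theta/2))$, and the square equals $e^{\mathrm i\omega}\cos^2(\omega/2)$. We use the elementary bounds
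\[
|\tan(\theta/2)|\le|\theta|,\qquad|2\tan(\theta/2)-\theta|\le\theta^2,\qquad|\arctan v-v|\le v^2/4 .
\]
They give $|\omega|\le2w|\theta|$ and $|\omega-w\theta|\le(w^2/2+w)\theta^2$. The left side of Equation~\eqref{eq:onefactor} is at most $\omega^2/4+|\omega-w\theta|\le(3w^2/2+w)\theta^2$, which proves the claim.

All the factors have modulus at most $1$, so their errors add:
\[
|K_{e^{\mathrm i\theta}}(x,x)-e^{\mathrm i\theta L(x)}|\le2\theta^2\sum_i(1+w_i(x)^2).
\]
By Equation~\eqref{eq:unit}, the off-diagonal entries in row $x$ have total modulus $1-|K_{e^{\mathrm i\theta}}(x,x)|$, which obeys the same bound. Hence
\begin{equation}\label{eq:approx}
\sum_y\big|\Delta_{e^{\mathrm i\theta}}(y)-e^{\mathrm i\theta L(y)}\Delta(y)\big|\le4\theta^2\sum_i\E_\rho(1+w_i^2).
\end{equation}

Fix a smooth function $G$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. With $M=k-t$, let
\[
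\xi(u)=G\Big(\frac{u-t}{M}\Big)-G\Big(\frac{u+M}{M}\Big).
\]
This function is smooth and compactly supported, equals $1$ on $[0,t]$, and vanishes on $[k,\infty)$. Write $\xi(u)=\int_{\mathbb R}\Xi(\theta)e^{\mathrm i\theta u}\,d\theta$. Translation and dilation of a function preserve the $L^1$ norm of its Fourier transform. Applying this to the two terms of $\xi''$ gives $\int\theta^2|\Xi(\theta)|\,d\theta\le C/M^2$.

By Equation~\eqref{eq:vanish}, $\int\Xi(\theta)\Delta_{e^{\mathrm i\theta}}(y)\,d\theta=\sum_{l>k}\xi(l)D_l(y)=0$. Equation~\eqref{eq:approx} therefore yields
\[
\sum_y|\xi(L(y))|\,\rho(y)\le\frac{C}{M^2}\sum_i\E_\rho(1+w_i^2),
\]
which implies Equation~\eqref{eq:tail}. \qed

\section{Invisible Functions Have Little Mass on Small Sets}\label{app:sieve}

We prove Equation~\eqref{eq:sieve}. Use the notation of Equation~\eqref{eq:adapted}, and put $M=k-j$ and $\bar\kappa=(j+M/3)/N$. The graph of $\phi$ lies above its tangent at $\bar\kappa$, which we write as
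\[
\kappa\le A+B\phi(\kappa)\quad(0\le\kappa\le1),\qquad B=\frac1{\phi'(\bar\kappa)},\quad A=\bar\kappa-B\phi(\bar\kappa).
\]
Taking $\kappa=0$ shows that $A\ge0$.

Let $u_i=A+B\log_2(1/r_i)\ge0$. Given $x_1,\dots,x_{i-1}$, its mean is $A+B\phi(\kappa_i)\ge\kappa_i$. Define
\[
v_i=\frac{\kappa_i}{A+B\phi(\kappa_i)}\,u_i,
\]
with $v_i=0$ when $\kappa_i=0$. Then $0\le v_i\le u_i$, and $v_i$ has the same conditional mean $\kappa_i$ as $w_i$. If the two conditional probabilities are $r$ and $1-r$ with $0<r\le1/2$, then $v_i\le\kappa_i/r$. The conditional second moment of $v_i$ is thus at most $\kappa_i^2/r\le4$. Since $w_iv_i\ge0$, the variables $w_i-v_i$ are martingale differences with second moments at most $5$.

We divide the states of $\A$ in the support of $\rho$ into three groups.
\begin{enumerate}
\item States with $\sum_i(w_i-v_i)\ge M/3$. By Chebyshev's inequality, their probability is at most $45N/M^2$.
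\item States with $\rho(x)<2^{-N\phi(\bar\kappa)}$. By the bound on $|\A|$ and Equation~\eqref{eq:phiprops}, their probability is at most
\[
2^{-N(\phi(\bar\kappa)-\phi(j/N))}\le e^{-M^2/(18N)}\le18N/M^2 .
\]
\item The remaining states. Since $\prod_ir_i=\rho(x)$, they satisfy
\[
L(x)<\frac M3+\sum_iu_i=\frac M3+AN+B\log_2\frac1{\rho(x)}\le\frac M3+N\bar\kappa=k-\frac M3 .
\]
By Equation~\eqref{eq:tail} and $\E_\rho w_i^2\le1$, their probability is at most $CN/M^2$.
\end{enumerate}
Adding the three bounds completes the proof of Theorem~\ref{thm:up}. \qed

\section{Construction of Invisible Functions with Low Entropy}\label{app:low}

Let $k<N$ and $k/\sqrt N\to\infty$. We construct $\Delta$, invisible to order $k$, with
\begin{equation}\label{eq:sharp}
S(\rho_\Delta)\le(1+o(1))\,N\phi(k/N).
\end{equation}
The calculation is a form of the eigenvalue estimate for Hamming balls used in coding theory \cite{NS}.

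Put $u=(k/\sqrt N)^{1/2}$ and $j=k+u\sqrt N$, so that $u\to\infty$ and $j/k\to1$. If $j\ge N$, then $\phi(k/N)=1-o(1)$ and we take $\Delta=\chi$. Otherwise choose $\mu<1/2$ with $2N\sqrt{\mu(1-\mu)}=j$. Then $h(\mu)=\phi(j/N)$ and $\mu N\ge j^2/(4N)\to\infty$.

Take $\Psi$ from Equation~\eqref{eq:Psi} with $N$ units of mean $\mu$. Let $\gamma(l)$ equal $1$ for $l\le(N-j)/2+u\sqrt N/4$, equal $0$ for $l\ge(N-k)/2$, and be linear in between. For $u\ge4$, its slope has modulus at most $N^{-1/2}$. Define $\Psi_0$ by $\hat\Psi_0(T)=\gamma(|T|)\hat\Psi(T)$. Then $\Psi_0^2$ has degree less than $N-k$, and Equation~\eqref{eq:spec} gives $\E\Psi_0^2\ge1-4/u^2$ under the uniform distribution. Hence $\Delta=\chi\Psi_0^2$ is invisible to order $k$.

For any real function $f$, again under the uniform distribution,
\[
\E\Big[f^2\sum_is_i\Big]=\frac12\sum_i\sum_{T\not\ni i}\big(\hat f(T)-\hat f(T\cup\{i\})\big)^2 .
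\]
For $f=\Psi$ this equals $\mu N$. For $f=\Psi_0$ and $l=|T|$, the difference on the right is
\[
\gamma(l+1)\big(\hat\Psi(T)-\hat\Psi(T\cup\{i\})\big)+\big(\gamma(l)-\gamma(l+1)\big)\hat\Psi(T).
\]
Minkowski's inequality gives $\E[\Psi_0^2\sum_is_i]\le(\sqrt{\mu N}+1)^2$. The mean activity $\mu'$ under $\rho_\Delta$ is therefore at most $(1+o(1))\mu$. By subadditivity of entropy, and because $h$ is concave and increases on $[0,1/2]$,
\[
S(\rho_\Delta)\le Nh(\mu')\le(1+o(1))N\phi(j/N).
\]
Equation~\eqref{eq:phiprops} now gives Equation~\eqref{eq:sharp}.

Let $p_+$ and $p_-$ be the normalized positive and negative parts of $\Delta$. They have disjoint supports, they agree to order $k$, and their average is $\rho_\Delta$. After changing the sign of $\Delta$ if necessary, $S(p_+)\le S(\rho_\Delta)$. For a point mass $p_0$ and $0\le\lambda\le1$, put
\[
p=(1-\lambda)p_0+\lambda p_+,\qquad q=(1-\lambda)p_0+\lambda p_- .
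\]
Then $p\sim_kq$, $d(p,q)=\lambda$ and $S(p)\le1+\lambda S(\rho_\Delta)$. For $H\ge1$ take $\lambda=\min\{1,(H-1)/S(\rho_\Delta)\}$, and for $H<1$ take $\lambda=0$. Since $N\phi(k/N)\ge k^2/N\to\infty$, this proves the lower bound in Equation~\eqref{eq:law}. \qed

\section{Construction of Nearly Invisible Sign Functions}\label{app:signs}

In the last two appendices, norms and expectations refer to a product distribution, which is uniform unless stated otherwise. We say that $f$ has \emph{level} $t$ if $\E[fg]=0$ for all polynomials $g$ of degree less than $t$. Every function has level $0$, and a function of positive level has mean zero. Levels add when functions of disjoint blocks of units are multiplied, as one sees by testing against monomials. For sign-valued functions $F_1,\dots,F_r$ and a set $B\subseteq\{1,\dots,r\}$, write $F_B=\prod_{b\in B}F_b$.

\begin{lemma}\label{lem:family}
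For every integer $r\ge1$, every $0<w<1$ and every $\eta>0$, there are $m$ and functions $F_1,\dots,F_r:\{-1,1\}^m\to\{-1,1\}$ such that each $F_B$ with $B\ne\emptyset$ is within $\eta$ in $L^1$ of a function of level $wm$.
\end{lemma}

The choice of norm is essential. Heilman and Ivanisvili \cite{HI}, in their counterexample to the heat smoothing conjecture, showed that functions of high level can behave very differently in $L^p$ for $p<2$ than in $L^2$. We need a phenomenon of this kind in $L^1$, and we prove it directly. The amplification in Step 2 uses the iteration from Valiant's construction of majority formulas \cite{Valiant}.

We begin with a rule for substitution. Let $G$ be a function of an $n\times r$ array of signs $Y_{jb}$. Suppose that $n$ independent blocks of units, not necessarily uniform, are given, and that block $j$ carries sign functions $F_{j,1},\dots,F_{j,r}$ and real functions $f_{j,B}$ for $B\ne\emptyset$. Let $G[F]$ be $G$ evaluated at $Y_{jb}=F_{j,b}$. Let $G[f]$ be obtained from the Fourier expansion of $G$ by replacing, in each monomial, every nonempty row factor $\prod_{b\in B}Y_{jb}$ by $f_{j,B}$.

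\begin{lemma}\label{lem:sub}
Let $\eta>0$, and suppose $\|G_0-G\|_1\le\eta$ for a uniform array. There is $\eta'>0$, depending only on $G$, $n$, $r$ and $\eta$, with the following property. If $|\E F_{j,B}|\le\eta'$ and $\|F_{j,B}-f_{j,B}\|_1\le\eta'$ for all $j$ and all $B\neq\emptyset$, then $\|G_0[F]-G[f]\|_1\le2\eta$.
\end{lemma}

\begin{proof}
By Fourier inversion, each row $(F_{j,b})_b$ has density at most $1+2^r\eta'$ with respect to uniform signs. Thus $\|G_0[F]-G[F]\|_1\le(1+2^r\eta')^n\eta$. The $L^1$ norm is multiplicative over independent blocks, so expanding each monomial gives
\[
\|G[F]-G[f]\|_1\le\big((1+\eta')^n-1\big)\sum_T|\hat G(T)| .
\]
Both bounds together are at most $2\eta$ for small $\eta'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:family}]
Call a pair $(e,w)\in(0,1)^2$ \emph{attainable} if the following holds for every $\eta>0$. Some sign function $F$, on some number $m$ of bits, is within $\eta$ in $L^1$ of a polynomial of degree at most $em$, and is also within $\eta$ of a function of level $wm$.

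\emph{Step 1: the pair $(1/3,2/3)$ is attainable.}
Let $m$ be a multiple of $8$, and let
\[
v=\prod_{i=1}^m\big(\cos(\pi/8)+\mathrm i\,x_i\sin(\pi/8)\big),\qquad u=v^2=(-\mathrm i)^{s_1+\dots+s_m}.
\]
Under the weights $|\hat v(T)|^2$, the size $|T|$ is binomial with parameter $\sin^2(\pi/8)<1/6$. If $v_0$ is the part of $v$ of degree at most $m/6$, then $\|u-v_0^2\|_1\le2\|v-v_0\|_2\to0$ as $m\to\infty$. The function $F=\operatorname{Re}u+\operatorname{Im}u$ is sign-valued, and $\chi u=\bar u$ gives $\chi F=\operatorname{Re}u-\operatorname{Im}u$. So both $F$ and $\chi F$ are within $o(1)$ of real polynomials of degree at most $m/3$. Multiplying the second polynomial by $\chi$ gives an approximation to $F$ of level $2m/3$.

\emph{Step 2: the pair $(\delta,1-\delta)$ is attainable for all $0<\delta<1$.}
Multiplication by $\chi$ turns an attainable pair $(e,w)$ into $(1-w,1-e)$. Composition turns it into $(e^2,w^2)$. To see this, choose an outer function on $n$ bits with accuracy $\eta$, and substitute $n$ independent copies of an inner function on $m$ bits with much better accuracy $\eta'$. The inner function has mean at most $\eta'$ in modulus, since $w>0$. Apply Lemma~\ref{lem:sub} with $r=1$, once to the two low-degree approximations and once to the two high-level approximations. The results have degree at most $e^2nm$ and level $w^2nm$, respectively.

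Composing and then multiplying by $\chi$, twice in succession, replaces $(e,w)$ by $(R(e),R(w))$, where $R(t)=1-(1-t^2)^2$. Since
\[
R(t)-t=t(1-t)(t^2+t-1),
\]
the iterates of $R$ tend to $0$ below $(\sqrt5-1)/2$ and to $1$ above it. This number lies between $1/3$ and $2/3$, and the claim follows.

\emph{Step 3: larger families.}
Say that $(r,w)$ \emph{holds} if the lemma is true for these values and all $\eta$. Taking $F_1=F$ from Step 2 and $F_2=\chi$ shows that $(2,w)$ holds for all $w<1$. We show that $(r,w)$ implies $(r^2,w^2)$. Iterating, and discarding surplus functions, then proves the lemma.

Take an outer family $F_1,\dots,F_r$ on $n$ bits, with approximations $f_A$ of accuracy $\eta$ and level $wn$. Fill the rows of an $n\times r$ array $Y$ with independent copies of an inner family on $m$ bits, of accuracy $\eta'$. Let $Y^b$ be column $b$. The new family consists of the $r^2$ functions $F_a(Y^b)$.

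A nonempty product of them has the form $G_0=\prod_{b\in B}F_{A_b}(Y^b)$, with $B$ and all $A_b$ nonempty. Put $G=\prod_{b\in B}f_{A_b}(Y^b)$. For a uniform array the columns are independent, so $\|G_0-G\|_1\le(1+\eta)^r-1$. Every monomial of $G$ involves at least $wn$ rows. Substituting the inner approximations into $G$ therefore gives a function of level $wn\cdot wm$. By Lemma~\ref{lem:sub}, for small $\eta'$ it is within $2((1+\eta)^r-1)$ of the given product. This bound tends to zero with $\eta$.
\end{proof}

\section{Construction of Distributions with an Extensive Entropy Gap}\label{app:gap}

We prove Theorem~\ref{thm:rates}(b). Norms and levels now refer to the independent distribution $\pi$ with means $\mu_i$. Put $\sigma_i=\sqrt{\mu_i(1-\mu_i)}$ and $\kappa_*=k_*/N\in[2\mu_0,1]$, and set
\[
\delta=\frac{\min(\varepsilon,\mu_0)}6,\qquad r=\lceil3/\delta\rceil,\qquad\eta=2^{-6/\delta}.
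\]
Take a family $F_1,\dots,F_r$ on $m$ fair bits from Lemma~\ref{lem:family}, with level $(1-\delta)m$ and accuracy $\eta/2$. Let $\ell\ge1/\delta$ be a large integer, chosen below in terms of $\varepsilon$ and $\mu_0$ only, and let $n=\lfloor N/(\ell m)\rfloor$.

\paragraph{Blocks.}
List the $nm\ell$ units with the largest $\sigma_i$ in decreasing order, and deal them cyclically into $nm$ blocks of size $\ell$. The block sums of $2\sigma_i$ have average at least $\kappa_*\ell$ and differ by at most $1$. Each is therefore at least $(\kappa_*-\delta)\ell$.

For one block, take $\Psi$ from Equation~\eqref{eq:Psi}, and let $\Psi_0$ be its part of degree at most $\ell/2-\sum\sigma_i+\delta\ell/2$. Under the uniform distribution, Equation~\eqref{eq:spec} gives $\E(\Psi-\Psi_0)^2\le1/(\delta^2\ell)$, and hence $\E|\Psi^2-\Psi_0^2|\le2/(\delta\sqrt\ell)$. The density of $\pi$ on the block is $\Psi^2$. It follows that the block parity $\chi$ is within $2/(\delta\sqrt\ell)$ in $L^1(\pi)$ of $\chi\Psi_0^2/\Psi^2$. With respect to $\pi$, the latter function has level
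\[
\ell-\deg\Psi_0^2\ \ge\ (\kappa_*-2\delta)\ell>0 .
\]

\paragraph{Groups.}
Divide the blocks into $n$ groups of $m$. For each group $j$ and each $B\subseteq\{1,\dots,r\}$, let $G_{j,B}$ be $F_B$ evaluated at the $m$ block parities of the group. Choose $\ell$ so large that Lemma~\ref{lem:sub} applies to every $F_B$ with $B\neq\emptyset$. For these $B$ we obtain
\begin{equation}\label{eq:split}
G_{j,B}=g_{j,B}+e_{j,B},\qquad\|e_{j,B}\|_1\le\eta,\qquad\|g_{j,B}\|_1\le2,
\end{equation}
where $g_{j,B}$ has level $(1-\delta)m(\kappa_*-2\delta)\ell\ge(\kappa_*-3\delta)\ell m$.

\paragraph{The code.}
Identify subsets of $\{1,\dots,r\}$ with $\mathbb F_2^r$. There is a linear map $\Lambda:\mathbb F_2^n\to(\mathbb F_2^r)^n$ such that $\Lambda(y)$ has at least $(1-\delta)n$ nonzero components for every $y\ne0$. This is the Gilbert--Varshamov argument: a random linear map fails with probability at most $2^n\cdot2^n\cdot2^{-r\delta n}<1$.

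Put $Z_y=\prod_jG_{j,\Lambda(y)_j}$, and let $\A$ be the set of states at which every $Z_y$ equals $1$. Since $Z_{y+y'}=Z_yZ_{y'}$, we have $\sum_yZ_y=2^n1_\A$.

For $y\ne0$, expand the nontrivial factors of $Z_y$ using Equation~\eqref{eq:split}. A term with at most $\delta n$ factors $e$ has at least $(1-2\delta)n$ factors $g$. It therefore has level
\[
t=(\kappa_*-5\delta)(N-\ell m).
\]
For large $N$, we have $t>\max(2,k_*-\varepsilon N)$. The other terms have total norm at most $2^n\cdot2^n\eta^{\delta n}=2^{-4n}$. Summing over $y$ gives
\begin{equation}\label{eq:decomp}
2^n1_\A=1+f+J,\qquad f\text{ of level }t,\qquad\|J\|_1\le2^{-3n}.
\end{equation}
Taking means shows that $\pi(\A)\le2^{1-n}$.

\paragraph{Exact matching.}
Let $\Gamma$ be the orthogonal projection of $|J|$ in $L^2(\pi)$ onto the polynomials of degree at most $2$. The products of at most two distinct variables $(s_i-\mu_i)/\sigma_i$ form an orthonormal basis of this space, and each is bounded by $1/\mu_0$. Thus, with $\gamma=2^{-2n}$ and $N$ large,
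\[
|\Gamma|\le(N^2+1)\mu_0^{-2}2^{-3n}\le\gamma\qquad\text{at every state.}
\]
Define $p$ and $q$ through their densities:
\begin{align*}
p/\pi&=1+(1-\gamma)(|J|-\Gamma),\\
q/\pi&=p/\pi+(1-\gamma)f=(1-\gamma)\big(2^n1_\A+|J|-J\big)+\gamma-(1-\gamma)\Gamma .
\end{align*}
The last equality uses Equation~\eqref{eq:decomp}. Both densities are nonnegative and have mean $1$. The function $|J|-\Gamma$ is orthogonal to all polynomials of degree at most $2$, so $p$ is pairwise independent with means $\mu_i$. Since $f$ has level $t$, we have $p\sim_kq$ for all $k<t$. The two formulas also give $d(p,\pi)\le\gamma$ and $q(\A)\ge1-4\gamma$.

\paragraph{The entropies.}
By Equation~\eqref{eq:fano}, $S(p)\ge S(\pi)-2$ for large $N$. The distribution $q$ has the same means as $\pi$, and $\log_2\pi$ is affine. Hence $S(\pi)-S(q)$ equals the relative entropy $D(q\,\|\,\pi)$. Applying the data processing inequality to the event $\A$ gives, for large $N$,
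\[
S(\pi)-S(q)\ge q(\A)\log_2\frac1{\pi(\A)}-1\ge(1-4\gamma)(n-1)-1\ge n-3 .
\]
Therefore $S_k-\tilde S_k\ge S(p)-S(q)\ge n-5$ for all $k\le k_*-\varepsilon N$. The theorem follows with $c=1/(2\ell m)$. \qed

\end{document}
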